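\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Analysis of Federated Multi-armed Bandits Under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated multi-armed bandits (FMAB), a server looks for a good arm using reports from clients whose reward distributions differ from one another. Saday, Demirel, Y{\i}ld{\i}r{\i}m and Tekin showed that their median-of-means algorithm, Fed-MoM-UCB, succeeds even when a minority of the clients are Byzantine: with high probability it returns only $\beta$-optimal arms, and its sample complexity and regret obey explicit bounds that do not grow with time. We give a short proof of these guarantees, with the same algorithm, constants and range of parameters. The probabilistic part is a single exponential-moment estimate on the uncorrupted rewards. The bandit part follows from a single one-sided inequality. Since the attacker plays no role in the estimate, the proof also covers Byzantine clients that are chosen anew in every phase with full knowledge of the data.
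\end{abstract}

\noindent{\small\textbf{\textit{Impact Statement}---}A security guarantee is easier to trust when its proof is easy to audit. The argument below can be checked with Markov's inequality and two textbook facts on subgaussian variables. It also shows that Fed-MoM-UCB needs no additional clients to withstand an attacker who inspects the data before deciding whom to compromise.}

\section{Introduction}

\IEEEPARstart{M}{ulti}-armed bandit (MAB) problems ask a learner to choose repeatedly among $K$ arms while observing only noisy rewards. One may judge the learner by the reward it forgoes, called the regret \cite{auer}. One may also count the samples it needs to find, with probability $1-\delta$, an arm whose mean is within $\beta$ of the best. The latter task is $(\beta,\delta)$-\emph{probably approximately correct} (PAC) identification \cite{evendar}.

In the federated version of Shi and Shen \cite{shi}, the arms are pulled by clients, each of which sees a perturbed copy of the global problem. Saday \emph{et al.} \cite{saday} added Byzantine clients, whose reports are arbitrary. Their algorithm, Fed-MoM-UCB, eliminates arms by comparing median-of-means (MoM) estimates. Their main result, Theorems~1 and~2 of \cite{saday}, bounds its sample complexity and regret whenever fewer than half of the clients are Byzantine.

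Their proof passes through seven lemmas. Its hardest step isolates the groups of clients that contain no attacker, bounds a binomial tail over those groups, and then removes the dependence on how many such groups there are. We show that this step can be avoided. Our contributions are the following.
\begin{itemize}
\item We count errors over \emph{all} groups, \emph{before} the attack, and only in the direction that can harm the server. One exponential moment of this count accounts for the number of clients that the algorithm recruits (Section~\ref{sec:prelim}).
\item We read off the survival of the best arm, the elimination times and correctness at termination from one inequality. Both theorems of \cite{saday} follow, even against a fully adaptive attacker (Section~\ref{sec:main}).
\end{itemize}
No result of \cite{saday} and no concentration theorem for medians or binomial variables is invoked.

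\section{Related Work}

\begin{table*}[t]
\centering
\caption{Comparison of the two analyses of Fed-MoM-UCB}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \textbf{Saday \emph{et al.}} \cite{saday} & \textbf{This work}\\
\midrule
Groups analyzed & Byzantine-free groups, random in number & All groups, before the attack\\
Control of the median & Binomial tail sum, then monotonicity in that number & One product of expectations\\
Deviations controlled & Two per arm & One per arm\\
Elimination analysis & Three arguments (Lemmas 5--7) & Inequality \eqref{eq:key}\\
Byzantine set & Fixed independently of the data & May depend on the data and the phase\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Robust Mean Estimation}

The MoM estimator goes back to \cite{nemirovsky,jerrum}. Laforgue \emph{et al.} \cite[Prop.~2]{laforgue} bound its error in the presence of outliers through a binomial computation on the uncontaminated groups, and \cite{saday} adapts that computation. Maity and Mitra \cite{maity} also work with the uncontaminated groups, in federated Q-learning with a small fraction of adversaries.

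Comparing the corrupted groups with their uncorrupted versions is a known alternative; see de Juan and Mazuelas \cite[Thm.~3.1]{dejuan} and Lovas and Tukora \cite[Cor.~2.10]{lovas}. We borrow this idea. However, with groups of size $B$ and a corrupted fraction $\lambda$, the Hoeffding-type bound of \cite{dejuan} requires on the order of $(1/2-\lambda B)^{-2}\log(1/\delta)$ groups. In Fed-MoM-UCB the factor in front of the logarithm is below $6$ however close $\lambda B$ is to $1/2$, so that bound does not yield the theorems of \cite{saday}. We use Chernoff's exponential-moment method \cite{chernoff} instead, with an explicit exponent matched to the confidence radius of the algorithm.

\subsection{Federated Multi-armed Bandits}

Fed-MoM-UCB, like the algorithm of \cite{shi}, is a form of successive elimination \cite{evendar}. Altschuler \emph{et al.} \cite{altschuler} combine elimination with medians for a single learner whose rewards are contaminated, and Mitra \emph{et al.} \cite{mitra} treat Byzantine clients that have access to different sets of arms. The observation that only underestimates of the best arm and overestimates of the others matter is classical; it appears in the analysis of UCB1 \cite{auer}.

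Thus the tools we use are standard. Our contribution is to combine them so that the exact guarantees of \cite{saday} follow in a few lines. The original proof is the only earlier proof of those guarantees that we know of, and Table~\ref{tab:comparison} compares it with ours.

\section{Problem Formulation}

\subsection{Federated MAB Setup}

We use the model of \cite{saday}. The arms $k\in[K]$ have unknown global means $\mu_k$, with best arm $k^*$ and gaps $\Delta_k:=\mu_{k^*}-\mu_k$. Given $\beta>0$ and $\delta\in(0,1)$, let $\mathcal K_\beta:=\{k:\Delta_k\le\beta\}$ and $\neg\mathcal K_\beta:=[K]\setminus\mathcal K_\beta$.

A random variable $X$ is \emph{$v$-subgaussian} if $\mathbb E e^{tX}\le e^{t^2v^2/2}$ for all real $t$. The server recruits $M$ clients, and the $j$th pull of arm $k$ by client $m$ returns
\[
\mu_k+\xi_{m,k}+\zeta_{m,k,j}.
\]
The model noise $\xi_{m,k}$ is $\sigma_c$-subgaussian and the sampling noise $\zeta_{m,k,j}$ is $\sigma$-subgaussian. For each arm, all of these variables are independent. Indexing the sampling noise by pulls rather than by rounds is the usual equivalent description of a bandit \cite[Sec.~4.6]{lattimore}. It lets us regard every reward as drawn in advance, whether or not it is ever observed. We take $K\ge2$ and $\sigma>0$; see Remark~\ref{rem:edge} for the degenerate cases.

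\subsection{Byzantine Clients}

The interaction proceeds in phases, each of which ends with a report from every client.

\begin{assumption}\label{ass:byz}
In each phase at most $\lambda M$ clients send false reports, where $\lambda\in[0,1/2)$ is known to the server.
\end{assumption}

The identity of these clients and the content of their reports may depend on all rewards and on all random choices of the server. A fixed Byzantine set, as in \cite{saday}, is a special case. As there, samples and regret are charged to all $M$ clients according to the pulls that the protocol assigns to them.

\subsection{Regret}

Let $I_t^m$ be the arm of client $m$ in round $t$, and let $N_T$ be the number of phases completed by round $T$. If each exchange with a client costs $C$, the robust federated regret is
\begin{equation}\label{eq:regret}
R_T^\beta:=\sum_{t=1}^T\sum_{m=1}^M\max\{\Delta_{I_t^m}-\beta,0\}+CMN_T.
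\end{equation}

\section{Fed-MoM-UCB Algorithm}

We recall the algorithm and its parameters from \cite{saday}. It uses an integer sampling schedule $0=s(0)<s(1)<\cdots$, with increments $l(p):=s(p)-s(p-1)$.

\subsection{Client Side}

Let $\widehat\mu_{m,k}(p)$ be the average of the first $s(p)$ rewards of arm $k$ at client $m$. Since the rewards are drawn in advance, this is defined for every $m$, $k$ and $p\ge1$. In phase $p$, each client pulls every active arm $l(p)$ times. For each such arm it then sends a report $U_{m,k}(p)$, which equals $\widehat\mu_{m,k}(p)$ if the client is honest.

\subsection{Server Side}

The server picks any $\alpha\in(2\lambda,1)$ and sets
\begin{gather*}
B:=\lfloor1/\alpha\rfloor,\qquad \eta:=1-\frac{\lambda}{\alpha},\qquad c:=\frac{4\eta-1}{2\eta-1},\\
\Lambda_1:=\frac{64c\log2}{B},\qquad \Lambda_2:=\frac{4}{(4\eta-1)\log2}.
\end{gather*}
Here $1/2<\eta\le1$, so $c\ge3$. The \emph{discernibility margin} is $\omega:=\sigma_c\sqrt{\Lambda_1}$.

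\begin{assumption}\label{ass:margin}
$\epsilon:=\beta-\omega>0$.
\end{assumption}

The confidence radius of phase $p$ is
\[
E_p:=2\rho_p\sqrt{\frac{c\log2}{B}},\qquad \rho_p:=\sigma_c+\frac{\sigma}{\sqrt{s(p)}}.
\]
Equivalently, $4E_p=\omega+\sigma\sqrt{\Lambda_1/s(p)}$. Hence, for $x>\omega$,
\begin{equation}\label{eq:threshold}
4E_p\le x\iff s(p)\ge\frac{\Lambda_1\sigma^2}{(x-\omega)^2}.
\end{equation}
Let $\bar p$ be the first phase that satisfies \eqref{eq:threshold} with $x=\beta$. For the analysis, when $k\in\neg\mathcal K_\beta$, let $p_k\le\bar p$ be the first phase that satisfies it with $x=\Delta_k$. The server recruits $M=GB$ clients, where
\begin{equation}\label{eq:G}
G:=\lceil\Lambda_2\log(K\bar p/\delta)\rceil.
\end{equation}

Initially all arms are active. In phase $p$ the server partitions the clients into $G$ groups of size $B$, independently of the rewards. For each active arm $k$ it averages the reports within each group, and lets $\overline U_k(p)$ be a median of the $G$ averages. It then eliminates $k$ if and only if
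\begin{equation}\label{eq:rule}
\overline U_{k'}(p)-\overline U_k(p)>2E_p\quad\text{for some active arm }k'.
\end{equation}
The algorithm terminates when one arm is left or phase $\bar p$ has ended. We write $p_\tau\le\bar p$ for its last phase. After that phase, communication stops and the clients pull only the surviving arms.

\section{Theoretical Analysis}

\subsection{Preliminary Technical Results}\label{sec:prelim}

We need two standard facts \cite[Thm.~5.3, Lemma~5.4]{lattimore}. If $X_i$ are independent and $v_i$-subgaussian, then $\sum_i a_iX_i$ is $(\sum_i a_i^2v_i^2)^{1/2}$-subgaussian. If $X$ is $v$-subgaussian, then $\mathbb P(X\ge x)\le e^{-x^2/(2v^2)}$ for $x\ge0$.

For an arm $k$ and a phase $p$, call a value $y$ \emph{misleading} if
\[
\begin{cases}
y\le\mu_k-E_p&\text{when }k=k^*,\\
y\ge\mu_k+E_p&\text{when }k\ne k^*.
\end{cases}
\]

\begin{lemma}[No misleading estimate]\label{lem:main}
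Under Assumptions~\ref{ass:byz} and~\ref{ass:margin}, with probability at least $1-\delta$, no estimate $\overline U_k(p)$ computed by the server is misleading.
\end{lemma}

\begin{proof}
Draw the partitions of all phases in advance and condition on them. For $k\in[K]$ and $p\in[\bar p]$, consider the $G$ group averages of the \emph{true} sample means $\widehat\mu_{m,k}(p)$, and let $Y_{k,p}$ count the misleading ones. These averages are independent. Each has a $(\rho_p/\sqrt B)$-subgaussian error, since $\sigma_c^2+\sigma^2/s(p)\le\rho_p^2$, and so is misleading with probability at most $e^{-BE_p^2/(2\rho_p^2)}=4^{-c}$. As $c\ge3$,
\[
\mathbb E\,2^{cY_{k,p}}\le(1+2^c4^{-c})^G\le(9/8)^G\le2^{G/4}.
\]
Markov's inequality and \eqref{eq:G} now give
\[
\mathbb P\Big(\sum_{k,p}2^{cY_{k,p}}\ge2^{\eta G}\Big)
\le\frac{K\bar p}{2^{(\eta-1/4)G}}=\frac{K\bar p}{e^{G/\Lambda_2}}\le\delta.
\]
Outside this event every $Y_{k,p}$ is less than $\eta G/c$. This is at most $(\eta-\frac12)G$, because $c(\eta-\frac12)=2\eta-\frac12\ge\eta$.

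False reports change at most $\lambda M\le\lambda G/\alpha=(1-\eta)G$ of the averages. So fewer than $G/2$ of the averages formed by the server are misleading, whereas a misleading median would require at least $G/2$.
\end{proof}

\subsection{$(\beta,\delta)$-PACness, Sample Complexity and Regret Analysis}\label{sec:main}

Parts (i) and (ii) below are Theorem~1 of \cite{saday}, and part (iii) is its Theorem~2.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:byz} and~\ref{ass:margin}, the following hold together with probability at least $1-\delta$.

(i) The arms that survive include $k^*$ and all lie in $\mathcal K_\beta$.

(ii) The number of samples taken until termination is less than
\[
M\!\!\sum_{k\in\neg\mathcal K_\beta}\!\!\Big(\frac{\Lambda_1\sigma^2}{(\Delta_k-\omega)^2}+l(p_k)\Big)
+M|\mathcal K_\beta|\Big(\frac{\Lambda_1\sigma^2}{\epsilon^2}+l(p_\tau)\Big).
\]

(iii) For every $T$, and in particular at termination,
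\[
R_T^\beta\le M\!\!\sum_{k\in\neg\mathcal K_\beta}\!\!\Big(\frac{\Lambda_1\sigma^2}{\Delta_k-\omega}+l(p_k)(\Delta_k-\beta)\Big)+MCp_\tau,
\]
with strict inequality if $\neg\mathcal K_\beta\ne\emptyset$.
\end{theorem}

\begin{proof}
Suppose that no estimate is misleading, as in Lemma~\ref{lem:main}. Whenever $k^*$ and another arm $k$ are both active in phase $p$,
\begin{equation}\label{eq:key}
\overline U_{k^*}(p)-\overline U_k(p)>\Delta_k-2E_p.
\end{equation}
The right side is always at least $-2E_p$, so rule \eqref{eq:rule} never eliminates $k^*$. If $k\in\neg\mathcal K_\beta$ and $p=p_k$, the right side is at least $2E_p$, so $k$ cannot survive phase $p_k$. The algorithm ends either with $k^*$ alone or after phase $\bar p\ge p_k$. This proves (i).

Each client therefore pulls an arm $k\in\neg\mathcal K_\beta$ at most $s(p_k)$ times in all, and any arm at most $s(p_\tau)$ times until termination. The minimality of $p_k$ and of $\bar p\ge p_\tau$, together with $s(0)=0$, gives
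\begin{align}
s(p_k)&=s(p_k-1)+l(p_k)<\frac{\Lambda_1\sigma^2}{(\Delta_k-\omega)^2}+l(p_k),\label{eq:bad}\\
s(p_\tau)&=s(p_\tau-1)+l(p_\tau)<\frac{\Lambda_1\sigma^2}{\epsilon^2}+l(p_\tau).\label{eq:good}
\end{align}
Summing over arms and clients proves (ii). For (iii), note from \eqref{eq:regret} that
\[
R_T^\beta\le M\sum_{k\in\neg\mathcal K_\beta}(\Delta_k-\beta)s(p_k)+MCp_\tau,
\]
and apply \eqref{eq:bad} with $0<\Delta_k-\beta<\Delta_k-\omega$.
\end{proof}

\begin{remark}
The event used in the proof of Lemma~\ref{lem:main} depends only on the true rewards and the partitions. Hence Theorem~\ref{thm:main} holds on a single event of probability at least $1-\delta$ for all attacks allowed by Assumption~\ref{ass:byz}.
\end{remark}

\begin{remark}\label{rem:edge}
The regret bound is written in \cite{saday} with a strict inequality. This presupposes $\neg\mathcal K_\beta\ne\emptyset$, since otherwise both sides equal $MCp_\tau$ at termination. The other degenerate cases are equally harmless. If $K=1$, no phase is run. If $\sigma=0$, then $\bar p=1$ and the proof is the same, except that \eqref{eq:bad}, \eqref{eq:good} and the resulting bounds hold with equality at termination. If also $\sigma_c=0$, every median is exact and Lemma~\ref{lem:main} is not needed.
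\end{remark}

\section{Conclusion and Future Work}

We derived the PAC, sample complexity and regret guarantees of Fed-MoM-UCB from one exponential moment and one comparison between arms. Counting harmful errors before the attack removes the need to study the Byzantine-free groups, and it extends the guarantees to adaptive attackers with no change in the constants. The proof uses the noise model only through the independence of the groups and the tail bound $4^{-c}$. A natural next step is to treat heavy-tailed rewards by choosing the radius $E_p$ to meet the same bound.

\end{document}
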